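# The number of local saddle points in unconstrained polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper counts the local saddle points of a real polynomial of degree at most $d$ in $n$ minimizing and $m$ maximizing variables, with no genericity assumption. The largest possible number of nondegenerate ones lies between $\lfloor d/2\rfloor^{n+m}$ and the Bézout number $(d-1)^{n+m}$. For $d\geqslant4$, we prove that the largest possible number of isolated ones lies between $\lfloor d/2\rfloor^{(1-o(1))nm}$ and $(d-1)^{(1+o(1))nm}$ as $\min\{n,m\}\to\infty$. The lower bound comes from polynomials with finitely many local saddle points. For the number of connected components of the set of local saddle points, the same bounds hold with $(n+m)^2/4$ in place of $nm$, as $n+m\to\infty$. The case $m=0$ of this second result concerns local minimizers. Cubic polynomials have only $(n+m)^{O(n+m)}$ components.

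**Keywords** Local saddle point · Local minimizer · Polynomial optimization · Bézout bound · Polar variety

**Mathematics Subject Classification** 90C23 · 90C47 · 14P10 · 49K35

## 1 Introduction

Let $f(x,y)$ be a real polynomial in $x\in\mathbb R^n$ and $y\in\mathbb R^m$, viewed as the payoff of a zero-sum game in which $x$ minimizes and $y$ maximizes. Such games occur in robust optimization and adversarial training. Without convexity they often have no global saddle point, and one looks for the following substitute [1], also known as a local Nash equilibrium [10].

**Definition 1.1** A point $(x^*,y^*)$ is a local saddle point of $f$ if
$$f(x^*,y)\leqslant f(x^*,y^*)\leqslant f(x,y^*)$$
for all $x$ near $x^*$ and all $y$ near $y^*$. The set of these points is denoted by $L(f)$. A local saddle point is *isolated* if it is an isolated point of $L(f)$. When $m=0$, $L(f)$ is the set of local minimizers.

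Zhao and Zhou [18] posed the task of computing all local saddle points of a polynomial that has finitely many, and proposed an algorithm based on Lasserre's hierarchy. Their termination theorem assumes more, namely that finitely many points satisfy the first- and second-order necessary conditions. This leaves open how large the set to be computed can be.

The known counts come from critical points. Put $N:=n+m$ and let $\deg f\leqslant d$. For generic games all local saddle points are nondegenerate [12]. There are at most $(d-1)^N$ nondegenerate ones, and separable polynomials give $\lfloor d/2\rfloor^N$. Nie, Yang and Zhou [17] bounded the number of critical points of generic constrained saddle point problems. Nie, Ranestad and Tang [16] treated games with finitely many complex Fritz John points. Nie [14] discussed the number of local minimizers, and Ahmadi and Zhang [2] showed that the local minimizers of a cubic form a convex set. For arbitrary $f$, the general theory of quantified formulas [4, 7] bounds the number of components of $L(f)$ by $d^{O(N^2)}$. We know of no earlier example with more than $d^{O(N)}$.

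In this paper, we find the exponents that replace $n+m$ when genericity is dropped. Among polynomials of degree at most $d$, let $I(n,m,d)$ be the largest number of isolated points of $L(f)$, and let $C(n,m,d)$ be the largest number of its connected components. Both are symmetric in $n$ and $m$. For $d\geqslant4$ we prove
$$\lfloor d/2\rfloor^{\,nm-O(n+m^{3/2})}\leqslant I(n,m,d)\leqslant(d-1)^{\,nm+O(n)}\qquad(n\geqslant m\geqslant1),\tag{1.1}$$
$$\lfloor d/2\rfloor^{\,N^2/4-O(N^{3/2})}\leqslant C(n,m,d)\leqslant(d-1)^{\,N^2/4+O(N)}\qquad(n\geqslant1,\ m\geqslant0),\tag{1.2}$$
with absolute implied constants. The two bases are those of the nondegenerate case, and we do not close the gap between them. The lower bound in (1.1) is given by polynomials for which $L(f)$ is finite. So no algorithm can list the local saddle points in time $d^{O(N)}$, even for quartics with finitely many. By (1.2), the set of local minimizers of a quartic in $n$ variables can have $2^{(1/4-o(1))n^2}$ components, and it never has more than $3^{(1/4+o(1))n^2}$.

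Both upper bounds rest on a trade-off. Either local optimality can be tested on the low-dimensional faces of a small simplex, and is then governed by polynomials of low degree, or the point lies on a limit of polar varieties of high codimension.

Section 2 collects the algebraic tools. Section 3 develops the optimality conditions behind the trade-off. The bounds are proved in Sect. 4. Examples are given in Sect. 5, and Sect. 6 discusses open questions.

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\geqslant3$ and the constants in $O(\cdot)$ are absolute. Thus factors $2^{O(N)}$ and $d^{O(N)}$ are $(d-1)^{O(N)}$. We put
$$\Delta_k:=3d(d-1)^k=(d-1)^{k+O(1)}.$$
The norm $\|\cdot\|$ is Euclidean. The word *generic* means outside a proper algebraic subset. The Chebyshev polynomial of degree $j$ is $T_j$, so $T_j(\cos t)=\cos jt$ and $T_i\circ T_j=T_{ij}$. The set $L(f)$ is semialgebraic, and semialgebraic sets are locally connected and have finitely many components [4].

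### 2.2 Degrees, critical values and local minimizers

The degree of an affine algebraic set over an algebraically closed field of characteristic zero is the sum of the degrees of its irreducible components. We use three standard facts.

**(F1)** We have $\deg(V\cap W)\leqslant\deg V\deg W$. The closure of a linear image of $V$ has degree at most $\deg V$. The set $V$ is cut out by polynomials of degree at most $\deg V$. See [9].

**(F2)** A polynomial whose differential vanishes on the tangent spaces at the smooth points of an irreducible variety is constant on it. With (F1), this shows that $f$ has at most $(d-1)^N$ critical values. In particular, $f$ is constant on each component of $L(f)$.

**(F3)** Let $W$ be a complex analytic set of pure dimension $k$, and let $\pi:W\to\mathbb C^k$ be holomorphic. If $w$ is isolated in its fiber, then on a neighborhood of $w$ the map $\pi$ is open and has finite fibers [8].

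The next lemma is a form of the usual count of Lagrange points; compare [3, 15].

**Lemma 2.1** *Let $M\subseteq\mathbb R^l$ be the zero set of $c\geqslant0$ polynomials of degree at most $d-1$ whose gradients are linearly independent on $M$. Let $\Phi$ be a polynomial of degree at most $\Delta$, where $\Delta\geqslant d-1$. Suppose that $K_1,\dots,K_s\subseteq\mathbb R^l$ are disjoint compact sets, and that each $K_i$ contains a point of $M$ at which $\Phi<\min_{\partial K_i}\Phi$. Then*
$$s\leqslant2^l(d-1)^c\Delta^{l-c}.$$

*Proof* By Sard's theorem, we can add a small linear form to $\Phi$ so that $\Phi|_M$ has only nondegenerate critical points and the strict inequalities persist. The minimum of $\Phi$ on $M\cap K_i$ is attained in the interior of $K_i$. This gives $s$ nonsingular solutions of the Lagrange system. In the point and the multipliers, that system has $c$ equations of bidegree at most $(d-1,0)$ and $l$ equations of bidegree at most $(\Delta,1)$. Its bihomogeneous Bézout number [13] is $\binom lc(d-1)^c\Delta^{l-c}$. □

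## 3 Optimality conditions on discs and simplices

### 3.1 The sign of a minimum over a disc

For $\theta=(b,E)\in\mathbb R^p\times\mathbb R^{p\times k}$, where $k\geqslant0$, define the *$k$-disc*
$$D_\theta:=\{b+Ew\mid w\in\mathbb R^k,\ \|w\|\leqslant1\}.$$
Let $P$ be a polynomial of degree at most $d$ on $\mathbb R^l\times\mathbb R^p$. The function
$$\varphi(z,\eta,\theta):=\min\{P(z,\eta b+Ew)\mid\|w\|\leqslant|\eta|\}$$
is continuous. For $\eta>0$ it is the minimum of $P(z,\cdot)$ over $\eta D_\theta$.

The point of the next lemma is that one partition serves all generic discs. Its proof extracts lowest-order coefficients, as in [5].

**Lemma 3.1** *There is a partition of $\mathbb R^l$ into at most $(\Delta_k+1)^3$ strata of the form $\{F=0,\ G\neq0\}$, where $F,G$ are sums of squares of degree at most $2\Delta_k$, with the following property. If $z_0$ lies in the stratum $\Sigma$, then for all $\theta$ outside a proper algebraic set depending on $z_0$,*

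*(i) the sign of $\varphi(z,1,\theta)$ is the same for all $z\in\Sigma$ near $z_0$;*

*(ii) the sign of $\varphi(z,\eta,\theta)$ is the same for all $(z,\eta)\in\Sigma\times(0,\infty)$ near $(z_0,0)$.*

*Here signs take values in $\{-1,0,1\}$.*

*Proof* Write $\widetilde P:=P(z,\eta b+Ew)$. Over the algebraic closure of the field $\mathbb R(\theta)$, consider the system
$$t=\widetilde P,\qquad\nabla_w\widetilde P=\mu w,\qquad\mu(w^{\mathrm T}w-\eta^2)=0\tag{3.1}$$
in the unknowns $(z,\eta,t,w,\mu)$. Its solution set has degree at most $\Delta_k$. Fix $(z,\eta)$. On each irreducible component of the fiber, either $\mu=0$ or $w^{\mathrm T}w$ is constant, so $\mathrm dt=\mu\,w^{\mathrm T}\mathrm dw=0$. By (F2), $t$ takes finitely many values on the fiber.

Thus the projection of the solution set to $(z,\eta,t)$ is not dense. By (F1), a nonzero polynomial $Q$ of degree at most $\Delta_k$ in $(z,\eta,t)$ vanishes on it. Since (3.1) is defined over $\mathbb R(\theta)$, we may take the coefficients of $Q$ in $\mathbb R[\theta]$. By the Nullstellensatz, $Q$ still vanishes on the solutions after a generic specialization of $\theta$. For $\eta\neq0$, a minimizer in the definition of $\varphi$ gives a solution of (3.1). By continuity,
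$$Q(z,\eta,\varphi(z,\eta,\theta);\theta)=0\quad\text{for all real }z,\eta,\theta.\tag{3.2}$$

With new variables $s\in\mathbb R$ and $\zeta\in\mathbb R^l$, expand
$$Q(z+s\zeta,\eta,t;\theta)=\sum_{\alpha\in\{0,\dots,\Delta_k\}^3}Q_\alpha(z;\zeta,\theta)\,s^{\alpha_1}t^{\alpha_2}\eta^{\alpha_3}.$$
For each $z$, some $Q_\alpha(z;\cdot,\cdot)$ is a nonzero polynomial, because $Q\neq0$. Let $\Sigma_\alpha$ be the set of $z$ for which $\alpha$ is the lexicographically first such index. Regard each $Q_\beta$ as a polynomial in $(\zeta,\theta)$. Let $F$ be the sum of the squares of the coefficients of all $Q_\beta$ with $\beta<\alpha$, and let $G$ be the same sum for $Q_\alpha$. Then $\Sigma_\alpha=\{F=0,\ G\neq0\}$.

Let $z\in\Sigma_\alpha$. Apply (3.2) at $z+s\zeta$, divide by $s^{\alpha_1}$ and let $s\to0$. We find that $t=\varphi(z,\eta,\theta)$ satisfies
$$t^{\alpha_2}(q+tR)=0,\qquad q(z,\eta;\zeta,\theta):=\sum_{j\geqslant\alpha_3}Q_{(\alpha_1,\alpha_2,j)}(z;\zeta,\theta)\,\eta^j,$$
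for a polynomial $R$ in all the variables. Fix $(\zeta,\theta)$. If $\varphi=0$ and $q\neq0$ at a point of $\Sigma_\alpha\times\mathbb R$, then $q+\varphi R\neq0$ nearby, so $\varphi=0$ nearby in $\Sigma_\alpha\times\mathbb R$. Hence the sign of $\varphi$ is locally constant on $(\Sigma_\alpha\times\mathbb R)\cap\{q\neq0\}$.

Let $z_0\in\Sigma_\alpha$. For generic $\theta$ there is $\zeta$ with $Q_\alpha(z_0;\zeta,\theta)\neq0$. Then $q\neq0$ for all $(z,\eta)$ near $(z_0,0)$ with $\eta>0$. Since $\Sigma_\alpha$ is locally connected, (ii) follows. For (i), fix $\eta_1>0$ such that $q(z_0,\eta_1;\cdot,\cdot)$ is a nonzero polynomial, and use $\varphi(z,1,\theta)=\varphi(z,\eta_1,\theta/\eta_1)$. □

We apply the lemma to the faces of a full-dimensional simplex $\Pi$. For a $k$-dimensional face $\gamma$ with vertices $v_0,\dots,v_k$, put
$$E_\gamma:=[v_1-v_0,\dots,v_k-v_0],\qquad\theta_\gamma:=(v_0,E_\gamma),\qquad D_\gamma:=D_{\theta_\gamma}\supseteq\gamma.$$
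Each $\theta_\gamma$ is a surjective linear function of the vertices of $\Pi$. So finitely many generic conditions on the $\theta_\gamma$ hold simultaneously for a generic simplex. The *$k$-skeleton* of $\Pi$ is the union of its $k$-dimensional faces.

### 3.2 Limits of polar varieties

Write $z=(x,y)$ and let $\deg f\leqslant d$. For $1\leqslant c\leqslant n$, let $\omega=(E,a)$ range over $\mathbb C^{n\times c}\times\mathbb C^n$. Let $\overline{\mathcal V}$ be the closure of
$$\mathcal V:=\{(z,\varepsilon,\omega)\mid z\in\mathbb C^N,\ \varepsilon\in\mathbb C\setminus\{0\},\ E^{\mathrm T}(\nabla_xf(z)-\varepsilon a)=0\}.$$
Define
$$Z_\omega:=\{z\mid(z,0,\omega)\in\overline{\mathcal V}\},\qquad\Lambda_c:=\mathbb R^N\cap\bigcap_\omega Z_\omega,$$
and put $\Lambda_0:=\mathbb R^N$, $\Lambda_{n+1}:=\emptyset$. These sets are close in spirit to the polar varieties and Lê cycles of singularity theory [11]. A real point outside $\Lambda_c$ lies outside $Z_\omega$ for generic $\omega$.

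**Lemma 3.2** *Let $1\leqslant c\leqslant n$ and let $S\subseteq\mathbb R^N$ be finite.*

*(i) If $S\cap\Lambda_c=\emptyset$, then some real polynomial of degree at most $2(d-1)^c$ vanishes on $\Lambda_c$ and at no point of $S$.*

*(ii) If $S\subseteq\Lambda_c$ and $\delta>0$, then there is a set $M\subseteq\mathbb R^N\times\mathbb R^c$ that passes within distance $\delta$ of every point of $S\times\{0\}$. It is the zero set of $2c$ polynomials of degree at most $d-1$ whose gradients are linearly independent on $M$.*

*Proof* Take a generic real $\omega=(E,a)$, and let $W$ be the fiber of $\overline{\mathcal V}$ over $\omega$. Taking closures commutes with passing to a generic fiber. So $W$ is the union of those components of $\{(z,\varepsilon)\mid E^{\mathrm T}(\nabla_xf-\varepsilon a)=0\}$ that do not lie in $\{\varepsilon=0\}$. Hence $\deg Z_\omega\leqslant(d-1)^c$.

Where $E$ has rank $c$, the equations of $\mathcal V$ are $c$ independent affine conditions on $a$. By the theorem on fiber dimensions, $W$ is empty or of pure dimension $N-c+1$. Thus $\dim Z_\omega\leqslant N-c$.

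(i) We may assume $S\cap Z_\omega=\emptyset$. By (F1), some complex polynomial of degree at most $(d-1)^c$ vanishes on $Z_\omega$ and at no point of $S$. Take its squared modulus on $\mathbb R^N$.

(ii) Choose generic real linear coordinates $z=(u,h)$, with $u\in\mathbb C^{N-c}$ and $h\in\mathbb C^c$, so that $u$ has finite fibers on $Z_\omega$. Let $(u_i,h_i)$ be the points of $S\subseteq Z_\omega$. Apply (F3) to the map $(u,\varepsilon):W\to\mathbb C^{N-c+1}$ at the points $(u_i,h_i,0)$. For all small $\varepsilon\neq0$, each system
$$E^{\mathrm T}\nabla_xf(u_i,h)=b,\qquad b=\varepsilon E^{\mathrm T}a,$$
has an isolated solution $h\in\mathbb C^c$, as close to $h_i$ as we wish. Fix such an $\varepsilon$. By (F3) again, these solutions persist under small changes of $b\in\mathbb C^c$. By Sard's theorem, we can move $b$ slightly to a regular value of the real map
$$E^{\mathrm T}\nabla_xf:\ \mathbb R^{N-c}\times\mathbb C^c\to\mathbb C^c.$$
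Let $M$ be the fiber over $b$, written in the coordinates $((u,\operatorname{Re}h),\operatorname{Im}h)$. □

Let $A$ be the set of $(x,y)$ such that $x$ is a local minimizer of $f(\cdot,y)$. Away from $\Lambda_{c+1}$, membership in $A$ can be tested on $c$-discs.

**Proposition 3.3** *Let $0\leqslant c\leqslant n$. Let $\Sigma$ be a stratum of Lemma 3.1 for $k=c$ and $P(z,v)=f(x+v,y)-f(x,y)$. Then membership in $A$ is locally constant on $\Sigma\setminus\Lambda_{c+1}$.*

*Proof* Let $z_0\in\Sigma\setminus\Lambda_{c+1}$. Choose a generic simplex $\Pi\subseteq\mathbb R^n$ with $0$ in its interior and a generic $a\in\mathbb R^n$. Then Lemma 3.1(ii) holds at $z_0$ for $\theta_\gamma$ whenever $\dim\gamma=c$. Also $z_0\notin Z_{(E_\gamma,a)}$ whenever $\dim\gamma=c+1$. So there is a neighborhood $\Omega$ of $z_0$ such that, for all small $\varepsilon>0$,
$$E_\gamma^{\mathrm T}(\nabla_xf-\varepsilon a)\neq0\quad\text{on }\Omega\quad\text{whenever }\dim\gamma=c+1.$$

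Let $z=(x,y)$ be near $z_0$ and let $\eta>0$ be small, so that $(x+\eta\Pi)\times\{y\}\subseteq\Omega$. A minimizer of $x'\mapsto f(x',y)-\varepsilon a^{\mathrm T}x'$ on $x+\eta\Pi$ cannot lie in the relative interior of a face of dimension greater than $c$. Letting $\varepsilon\to0$, we see that $f(\cdot,y)$ attains its minimum over $x+\eta\Pi$ on the $c$-skeleton.

This skeleton is covered by the discs $x+\eta D_\gamma$, which shrink to $x$ as $\eta\to0$. Therefore $z\in A$ if and only if $\varphi(z,\eta,\theta_\gamma)\geqslant0$ for all $c$-dimensional faces $\gamma$ and all small $\eta>0$. By Lemma 3.1(ii), this condition does not depend on $z\in\Sigma$ near $z_0$. □

### 3.3 Isolated local saddle points

The following is a local form of the classical interchangeability of saddle points.

**Lemma 3.4** *Let $(x^*,y^*)$ be an isolated local saddle point with $f(x^*,y^*)=0$. There are open balls $U\ni x^*$ and $V\ni y^*$ such that $f(\cdot,y^*)\geqslant0$ on $U$, $f(x^*,\cdot)\leqslant0$ on $V$, and*

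*(i) if $x\in U$ and $f(x,\cdot)\leqslant0$ near $y^*$, then $x=x^*$;*

*(ii) if $y\in V$ and $f(\cdot,y)\geqslant0$ near $x^*$, then $y=y^*$.*

*Proof* Choose $U,V$ so that the two inequalities hold and $U\times V$ contains no other point of $L(f)$. In (i) we get $f(x,y^*)=0$. So $x$ minimizes $f(\cdot,y^*)$ on $U$, and $y^*$ is a local maximizer of $f(x,\cdot)$. Thus $(x,y^*)\in L(f)$ and $x=x^*$. Item (ii) is symmetric. □

## 4 Upper and lower bounds

### 4.1 Upper bounds

We first count isolated points. Counting the possible $x^*$ and $y^*$ separately would give the exponent $2nm$. The proof shows that when $x^*$ has many partners $y^*$, there are correspondingly few choices for $x^*$.

**Theorem 4.1** *For $n,m\geqslant1$ and $d\geqslant3$, we have $I(n,m,d)\leqslant(d-1)^{nm+O(N)}$.*

*Proof* By (F2), it suffices to count the isolated local saddle points with one given value. We may take this value to be $0$. Let $S$ be the finite set of these points, let $S_x$ be its projection to $\mathbb R^n$, and put $Y(x^*):=\{y^*\mid(x^*,y^*)\in S\}$.

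*Step 1: each $y^*$ is an isolated zero of a polynomial of degree at most $2\Delta_n$.* Apply Lemma 3.1 with $k=n$ and $P(y,x)=f(x,y)$, which stratifies $\mathbb R^m$. Let $(x^*,y^*)\in S$, and let $U,V$ be as in Lemma 3.4. Take a generic $n$-disc $D\subseteq U$ with $x^*$ in its interior. We have $\min_Df(\cdot,y^*)=0$. By Lemma 3.1(i), the same holds for all $y$ near $y^*$ in its stratum $\{F=0,\ G\neq0\}$. By Lemma 3.4(ii), $y^*$ is isolated in this stratum. So it is an isolated zero of the nonnegative polynomial $F$.

For each $x^*\in S_x$, choose disjoint closed balls $K(x^*,y^*)$ centered at the points $y^*\in Y(x^*)$, such that the corresponding $F$ is positive on the boundary. Choose smaller concentric balls $B(x^*,y^*)\subseteq V$ on which $F<\min_{\partial K(x^*,y^*)}F$.

*Step 2: the rank of $x^*$.* Choose a generic simplex $\Pi\subseteq\mathbb R^m$ with $0$ in its interior. Take it so small that $y^*+D_\gamma\subseteq B(x^*,y^*)$ for all faces $\gamma$ and all $(x^*,y^*)\in S$. For $x^*\in S_x$ and $0\leqslant k\leqslant m$, put
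$$X_k(x^*):=\{x\mid f(x,\cdot)\leqslant0\text{ on }y^*+D_\gamma\text{ whenever }y^*\in Y(x^*)\text{ and }\dim\gamma=k\}.$$
This set contains $x^*$. By Lemma 3.4(i), $x^*$ is isolated in $X_m(x^*)$. The *rank* of $x^*$ is the least $k$ such that $x^*$ is isolated in $X_k(x^*)$.

*Step 3: the number of points of rank $k$.* Apply Lemma 3.1 with this $k$ and $P=-f$, which stratifies $\mathbb R^n$. Since $\Pi$ is generic, item (i) holds at each $x^*$ for all the discs that define $X_k(x^*)$. So near $x^*$ the stratum of $x^*$ is contained in $X_k(x^*)$. If $x^*$ has rank $k$, it is therefore an isolated zero of the polynomial $F$ of its stratum. By Lemma 2.1 with $c=0$, the number of points of rank $k$ is at most
$$(\Delta_k+1)^3\,2^n(2\Delta_k)^n=(d-1)^{nk+O(N)}.\tag{4.1}$$

*Step 4: the number of partners of a point of rank $k$.* Let $x^*$ have rank $k\geqslant1$. Then $X_{k-1}(x^*)$ contains points $x'\neq x^*$ arbitrarily close to $x^*$. Fix one that is close enough for Lemma 3.4(i) to apply to every $y^*\in Y(x^*)$. For each such $y^*$, the function $f(x',\cdot)$ is positive somewhere on $y^*+\Pi$, but it is nonpositive on the $(k-1)$-skeleton.

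Hence, for all small $a\in\mathbb R^m$, the maximum of $f(x',y)-a^{\mathrm T}y$ over $y^*+\Pi$ is attained in the relative interior of a face of dimension at least $k$. So every ball $B(x^*,y^*)$ meets one of the sets
$$M_\gamma:=\{y\in\mathbb R^m\mid E_\gamma^{\mathrm T}(\nabla_yf(x',y)-a)=0\},\qquad\dim\gamma=k.$$
By Sard's theorem, we can choose $a$ so that the $k$ equations of each $M_\gamma$ have independent gradients on $M_\gamma$. There are at most $2^{m+1}$ faces $\gamma$. If $k=0$, we use the single set $M=\mathbb R^m$.

Apply Lemma 2.1 to each of these sets and each polynomial $F$ of Step 1. We get
$$|Y(x^*)|\leqslant2^{m+1}(\Delta_n+1)^3\,2^m(d-1)^k(2\Delta_n)^{m-k}=(d-1)^{n(m-k)+O(N)}.\tag{4.2}$$
The product of (4.1) and (4.2) is $(d-1)^{nm+O(N)}$. Summing over $k=0,\dots,m$ completes the proof. □

The bound for connected components is as follows.

**Theorem 4.2** *For $n\geqslant1$, $m\geqslant0$ and $d\geqslant3$, we have $C(n,m,d)\leqslant(d-1)^{N^2/4+O(N)}$.*

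*Proof* We mark with a prime the objects of Sect. 3.2 obtained by replacing $f$ with $-f$ and exchanging $x$ and $y$. Then $L(f)=A\cap A'$. When $m=0$, the primed objects are simply omitted.

Choose one point in each component of $L(f)$. For a chosen point $z$, let $c$ be the largest index with $z\in\Lambda_c$, and let $\Sigma\ni z$ be its stratum in Proposition 3.3 for this $c$. Define $c'$ and $\Sigma'$ likewise. There are $(d-1)^{O(N)}$ possible tuples $(c,\Sigma,c',\Sigma')$. So it suffices to bound the size of the set $S$ of chosen points with a given tuple. By symmetry, assume $c\geqslant c'$.

Write $\Sigma=\{F=0,\ G\neq0\}$ and $\Sigma'=\{F'=0,\ G'\neq0\}$. By Lemma 3.2(i), there are polynomials $J,J'$ of degree at most $2(d-1)^{c+1}$ that vanish on $\Lambda_{c+1}$ and $\Lambda'_{c'+1}$, respectively, and at no point of $S$. (Take $J=1$ if $c=n$, and $J'=1$ if $c'=m$.) Put
$$H:=GG'JJ',\qquad X:=\{F+F'=0,\ H\neq0\}\supseteq S.$$
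By Proposition 3.3, membership in $L(f)$ is locally constant on $X$. Thus a component of $X$ that meets $S$ lies in $L(f)$. It follows that the points of $S$ lie in distinct components of $X$.

For $\rho>0$, consider the nonnegative polynomial
$$\Phi(z,v,s,t):=F(z)+F'(z)+\|v\|^2+(sH(z)-1)^2+(\|z\|^2+s^2+t^2-\rho)^2$$
on $\mathbb R^N\times\mathbb R^c\times\mathbb R^2$. Its degree is at most $18\Delta_c$. Its zero set is compact and projects into $X$. For large $\rho$, each $z\in S$ lifts to a zero $(z,0,s,t)$, and these lifts lie in distinct components of the zero set. Choose disjoint compact neighborhoods of those components with $\Phi>0$ on their boundaries.

Since $S\subseteq\Lambda_c$, Lemma 3.2(ii) gives a set $M\times\mathbb R^2$ of codimension $2c$ that passes as close to all the lifts as we wish. (For $c=0$, take $M=\mathbb R^N$.) Lemma 2.1 yields
$$|S|\leqslant2^{N+c+2}(d-1)^{2c}(18\Delta_c)^{N-c+2}=(d-1)^{c(N-c)+O(N)}.$$
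Finally, $c(N-c)\leqslant N^2/4$. □

### 4.2 Lower bounds

Let $d\geqslant4$ and $e:=\lfloor d/2\rfloor$. We build a polynomial in which one block of variables evaluates $T_{e^r}$ at each of $\nu$ parameters. Reusing quantified variables in this way is familiar from lower bounds for quantifier elimination [6]. Here it has to be done in degree $d$ and in an arbitrarily small neighborhood of a point.

Let $\nu\geqslant1$, $r\geqslant0$ and $\ell:=\lceil\sqrt\nu\,\rceil$. Fill an $\ell\times\ell$ matrix $(p_{ij})$ with the coordinates of $p\in\mathbb R^\nu$, using each at least once. Introduce the variables
$$h=(\sigma,\tau,u,s_0,\dots,s_r,w)\in\mathbb R^{3\ell+r+2},\qquad\sigma,\tau,u\in\mathbb R^\ell,$$
and write $t:=\sum_j\tau_j$. Fix $\rho$ with $\rho>\sum_{k=0}^rT_{e^k}(a)^2$ for all $|a|\leqslant\sqrt\nu$. Let $g(h,p)$ be the sum of the squares of the polynomials
$$\begin{gathered}
\sigma_i\sigma_j,\ \ \tau_i\tau_j\quad(i<j),\qquad\sum_i\sigma_i-t,\qquad u_i-\sum_jp_{ij}\tau_j\quad(1\leqslant i\leqslant\ell),\qquad ts_0-\sum_i\sigma_iu_i,\\
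t^{e-1}s_k-t^eT_e(s_{k-1}/t)\quad(1\leqslant k\leqslant r),\qquad w^2+\sum_{k=0}^rs_k^2-\rho t^2.
\end{gathered}\tag{4.3}$$
Each of them is homogeneous in $h$ and has total degree at most $e$. So $\deg g\leqslant d$, $g(0,p)=0$, and
$$g(h,p)\geqslant\|h\|^{2e}\,g(h/\|h\|,p)\qquad\text{for }0<\|h\|\leqslant1.\tag{4.4}$$

**Lemma 4.3** *Suppose that all $|p_{ij}|\leqslant\sqrt\nu$. The real zero set of $g(\cdot,p)$ consists of two lines through $0$ for each pair $(i,j)$. On these two lines, $t\neq0$ except at $0$, and $s_r=t\,T_{e^r}(p_{ij})$. At each zero with $t=1$, the Jacobian matrix of (4.3) restricted to the hyperplane $t=1$ is injective.*

*Proof* At a zero, each of $\sigma$ and $\tau$ has at most one nonzero entry, and its entries sum to $t$. If $t=0$, then $\sigma=\tau=u=0$, and the last polynomial gives $h=0$.

If $t=1$, then $\sigma$ and $\tau$ are unit vectors, say the $i$-th and the $j$-th. So $u$ is the $j$-th column of the matrix, $s_0=p_{ij}$ and $s_k=T_{e^k}(p_{ij})$. By the choice of $\rho$, there are two values of $w$, both nonzero. At such a point, the linearized equations and $\mathrm dt=0$ force in turn $\mathrm d\tau=0$, $\mathrm d\sigma=0$, $\mathrm du=0$, $\mathrm ds_0=\dots=\mathrm ds_r=0$ and $\mathrm dw=0$. □

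**Theorem 4.4** *Let $d\geqslant4$, $m\geqslant2$ and $r:=n-3\lceil\sqrt{m-1}\,\rceil-3\geqslant0$. There is a polynomial of degree at most $d$ on $\mathbb R^n\times\mathbb R^m$ with exactly $\lfloor d/2\rfloor^{r(m-1)}$ local saddle points.*

*Proof* Let $\nu=m-1$, $x=(h,x_0)$ and $y=(p,y_0)$. Let $\mathcal R\subseteq(-1,1)$ be the set of the $e^r$ roots of $T_{e^r}$.

Let $p\in\mathcal R^\nu$. By Lemma 4.3, $s_r$ vanishes at the zeros of $g(\cdot,p)$, and the injectivity of the Jacobian gives $s_r^2\leqslant\text{const}\cdot g$ near each zero in the hyperplane $t=1$. By homogeneity of (4.3) and compactness, $t^{2e-2}s_r^2\leqslant\text{const}\cdot g$ on the unit sphere. By (4.4), there is $\kappa>0$ such that
$$\widetilde g(h,p):=g(h,p)-\kappa\,t^{2e-2}s_r^2\geqslant0\qquad\text{for }\|h\|\leqslant1,\ p\in\mathcal R^\nu.$$
Define
$$f(x,y):=\widetilde g(h,p)+x_0y_0+x_0^2(\nu-\|p\|^2)+y_0^2\|h\|^2.\tag{4.5}$$
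We have $f(0,\cdot)=0$. So every point with $x=0$, $y_0=0$ and $p\in\mathcal R^\nu$ is a local saddle point.

Conversely, let $(x,y)\in L(f)$. The second-order condition in $y_0$ gives $h=0$. The first-order conditions in $y_0$ and $x_0$ then give $x_0=0$ and $y_0=0$. The second-order condition in $x_0$ gives $\|p\|^2\leqslant\nu$. If some $p_{ij}\notin\mathcal R$, then $\widetilde g(\cdot,p)$ is negative on a punctured line through $0$ by Lemma 4.3. This contradicts the local minimality of $x=0$. Hence $p\in\mathcal R^\nu$. □

**Theorem 4.5** *Let $d\geqslant4$ and $n\geqslant m\geqslant0$. Put $\nu:=\lfloor N/2\rfloor$, and suppose that $r:=\lceil N/2\rceil-3\lceil\sqrt\nu\,\rceil-2\geqslant2$. Then $C(n,m,d)\geqslant\lfloor d/2\rfloor^{(r-2)\nu}$.*

*Proof* The vector $(h,p)$ has $N$ coordinates, and $\nu\geqslant m$. Let $y$ consist of $m$ coordinates of $p$. Let $x$ consist of $h$ and the other coordinates of $p$.

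The points of $[-1,1]$ where $T_{e^r}=-1$ bound at least $e^r/2-1\geqslant e^{r-2}$ consecutive intervals. Each interval contains a point where $T_{e^r}=1$. Taking products, we get at least $e^{(r-2)\nu}$ boxes in $[-1,1]^\nu$ with disjoint interiors. Each box has an interior point $p^\circ$ such that $T_{e^r}=1$ at all its coordinates.

By Lemma 4.3, $t^{2e-1}s_r>0$ at the zeros of $g(\cdot,p^\circ)$ on the unit sphere. Fix $\kappa>0$ so small that $g+\kappa t^{2e-1}s_r>0$ on the unit sphere for every $p^\circ$, and hence for all nearby $p$. For $\lambda>0$, put
$$f:=g+\kappa\,t^{2e-1}s_r+\lambda\|h\|^{2e}.$$
By (4.4), $f\geqslant0$ near each point $(0,p^\circ)$. Also $f(0,p)=0$ for all $p$. So each $(0,p^\circ)$ is a local saddle point.

If $p$ lies on the boundary of a box, then $g(\cdot,p)$ vanishes on a line on which $s_r=-t$. The ratio $\|h\|/|t|$ on these lines is bounded uniformly in $p\in[-1,1]^\nu$. For small $\lambda$, $f$ is therefore negative on all these punctured lines, and $(0,p)\notin L(f)$.

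By Sard's theorem, we may also assume that $-\lambda$ is a regular value of $(g+\kappa t^{2e-1}s_r)/\|h\|^{2e}$ on $\{h\neq0\}$. Then $f$ has no critical point with $f=0$ and $h\neq0$. By (F2), the component of $L(f)$ through $(0,p^\circ)$ lies in $\{h=0\}$, so it cannot leave the interior of its box. Distinct boxes thus give distinct components. □

Theorems 4.1, 4.2, 4.4 and 4.5 give (1.1) and (1.2). In the cases excluded from the last two theorems, either $N$ is bounded or $m=1$ in (1.1). The lower bounds then follow from $f=\|x\|^2-\|y\|^2$ after enlarging the constants.

The next result shows that degree four is needed for the lower bounds.

**Proposition 4.6** *For $N\geqslant2$, we have $C(n,m,3)\leqslant N^{O(N)}$.*

*Proof* Let $\deg f\leqslant3$, and let $H:=\nabla_x^2f$, whose entries are affine in $z$. The part $f_3$ of $f$ of degree three in $x$ does not involve $y$. By [2, Theorem 3.1], $z\in A$ if and only if $\nabla_xf(z)=0$, $H(z)\succeq0$, and $\nabla f_3$ vanishes on $\ker H(z)$.

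Write $\det(\lambda I+H)=\sum_ja_j\lambda^{n-j}$. Then $H\succeq0$ if and only if all $a_j\geqslant0$, and the rank of $H$ is the largest $k$ with $a_k\neq0$. For this $k$, the kernel of $H$ is the column space of $H_k:=\sum_{j\leqslant k}(-1)^ja_jH^{k-j}$. The last condition therefore says that the squares of the coefficients of $v\mapsto\nabla f_3(H_kv)$ sum to zero.

The set $A'$ is described in the same way. So $L(f)$ is defined by the signs of $O(N)$ polynomials of degree $O(N)$ in $N$ variables. Such a set has $N^{O(N)}$ components [4, Chapter 7]. □

## 5 Examples

**Example 5.1** Take $d=4$, $n=19$ and $m=5$ in Theorem 4.4, so that $r=10$. The quartic (4.5) has exactly $2^{40}$ local saddle points, which is more than the Bézout number $3^{24}$. For $n=m=100$ it has $2^{6633}$, while the Bézout number is less than $2^{317}$.

All these points have the value $0$. The first- and second-order necessary conditions hold on the whole ball $\{x=0,\ y_0=0,\ \|p\|^2\leqslant m-1\}$. So the finiteness of $L(f)$ does not imply the hypothesis of the termination theorem in [18].

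The local saddle points form the grid $\mathcal R^{m-1}$, and interpolation on this grid requires degree $(m-1)(e^r-1)$. A moment matrix of a measure on $L(f)$ can therefore have rank $|L(f)|$ only from that order on. For $n=19$ and $m=5$, the order is $4092$.

**Example 5.2** The Bézout bound also fails for $n=2$, $m=3$ and large degree. Let $x=(t,s)$ and let $k\geqslant1$. For $a\in\mathbb R$, put
$$q(a):=(1+a^2)^k,\qquad R(a):=\operatorname{Re}(1+\mathrm ia)^{2k}=q(a)\cos(2k\arctan a).$$
The ratio $R(a)/q(a)$ is a root of $T_k$ for exactly $2k^2$ values of $a$, which we call admissible. For $\kappa>0$, consider
$$\psi(t,s,a):=(t^2+s^2)^k\,(q(a)s-R(a)t)^2+\kappa\,(s^2-4t^2)\,\big(t^kT_k(s/t)\big)^2.$$
This is a form of degree $2k+2$ in $x$. It is positive when $x\neq0$ and $|s|\geqslant2|t|$.

If $a$ is admissible, then $qs-Rt$ divides $t^kT_k(s/t)$. So we can fix $\kappa$ so small that $\psi(\cdot,\cdot,a)\geqslant0$ for all admissible $a$. For every other $a$, the form is negative on the punctured line $qs=Rt$. Let
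$$f(x,y):=\prod_{j=1}^3\psi(t,\,s-5jt,\,y_j)+\|x\|^{6k+8}\lambda(x,y),$$
where $\lambda$ is a generic affine function whose coefficients are close to those of the constant $1$.

The three cones $|s-5jt|<2|t|$ are disjoint, so wherever one factor is negative the other two are positive. Thus $(0,y)\in L(f)$ if and only if all $y_j$ are admissible. By Sard's theorem, the critical points with $x\neq0$ are nondegenerate, and so there are finitely many. Hence $L(f)$ is finite and has at least $8k^6$ points. The degree is $d=18k+6$, and $8k^6>(d-1)^5$ for large $k$.

## 6 Conclusions and discussions

We have bounded the number of local saddle points of a polynomial without any genericity assumption. From degree four on, the Bézout exponent $n+m$ is replaced, up to lower-order terms, by $nm$ for isolated points and by $(n+m)^2/4$ for connected components. In particular,
$$\frac{\log I(n,m,d)}{nm\log d}\to1\quad(n,m,d\to\infty),\qquad\frac{\log C(n,m,d)}{N^2\log d}\to\frac14\quad(N,d\to\infty).$$

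Three questions remain. What is the correct base between $\lfloor d/2\rfloor$ and $d-1$? What is the exact order of growth in $d$ when $n$ and $m$ are fixed? Do the same exponents hold when $x$ and $y$ are subject to polynomial constraints?
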